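# Combinatory Array Logic with Sums and a Shared Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability for integer arrays with sums, cardinalities and quantifier-free linear element constraints is known to be in NP when the element constraints share no variable with the rest of the formula, and undecidable when they may share arbitrarily many. We prove that it is NEXP-complete with one shared variable and undecidable with two. With one shared variable it remains in NP for every fixed bound on a syntactic width, which is zero for formulas without shared variables. We also prove that allowing rational as well as integer elements, without shared variables, gives a NEXP-complete problem.

## 1 Introduction

Program verifiers delegate much of their reasoning to satisfiability modulo theories (SMT) solvers, where memory and tables are modelled as arrays. Specifications of such data often combine a condition on each entry with a condition on a total. The condition on the entries commonly mentions an unknown quantity, such as a fee, a capacity or a threshold, that also occurs elsewhere in the specification. We call this quantity a *shared variable*.

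Shared variables are well understood when entries are counted rather than added [2, 13, 22]. Sums are well understood when nothing is shared. Building on the star operator of Piskac and Kunčak [19], Raya [21] gave an NP procedure for an extension of combinatory array logic [7] with sums, and Raya and Kunčak [23] treated ordering and aggregation constraints.

The two features are harder to combine. Raya [21] observed that unrestricted sharing makes his logic undecidable, and excluded shared variables altogether. Herrmann and Rümmer [14] obtained an NP bound for extensional arrays with sums and constant arrays over an index sort of fixed cardinality. They proved undecidability when the pointwise operations of combinatory array logic are added, and studied fragments in between.

This paper determines how many variables can be shared in the logic of [21], keeping its linear pointwise constraints and its cardinalities. The first row below is known and the other two are proved here. Width is defined in Section 4.

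| Shared variables | Fixed width | Unrestricted width |
|---|---|---|
| none | NP-complete | NP-complete |
| one | **NP-complete** | **NEXP-complete** |
| two or more | **undecidable** | **undecidable** |

One shared variable already defines sets that are not semilinear. We therefore reduce to one-parametric Presburger arithmetic, whose existential fragment was placed in NP by Mansutti and Starchak [17], and show that this fragment is closed under the star operator. The NEXP bound holds even if the shared variable may multiply array entries.

Raya [21] left open the treatment of different element sorts. For integer and rational elements without shared variables, the underlying arithmetic with stars was shown decidable in [20]. We prove that the array problem is NEXP-complete. Since NP ≠ NEXP, the NP bound does not extend to these sorts.

## 2 Parametric arithmetic

We first fix notation and state the results that we use. Integers are written in binary, $\|\cdot\|$ is the maximum norm, and exponential means $2^{\mathrm{poly}}$.

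**One-parametric Presburger arithmetic**, written $\mathrm{PrA}[t]$, has integer variables and atoms $\sum_i p_i(t)x_i\le p_0(t)$ with $p_i\in\mathbb Z[t]$. A polynomial is given by the list of all its coefficients. The parameter $t$ is never quantified. A formula is **satisfiable** if it holds for some integer values of $t$ and of its free variables. Throughout, an equation abbreviates two inequalities.

**Theorem 1** ([17, Theorem 3]). *Satisfiability of existential $\mathrm{PrA}[t]$ formulas is in NP.*

The **star** $X^*$ of $X\subseteq\mathbb Z^d$ is the set of finite sums of elements of $X$, with repetitions and the empty sum allowed. For every linear map $\pi$,

$$(X\cup Y)^*=X^*+Y^*,\qquad (\pi X)^*=\pi(X^*).\tag{1}$$

**Theorem 2** ([8, Theorem 1]). *Let $X\subseteq\mathbb Z^d$ consist of vectors of norm at most $W\ge1$. Every element of $X^*$ belongs to $Y^*$ for some $Y\subseteq X$ with $|Y|\le 2d\log_2(4dW)$.*

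A **minor** is the determinant of a square submatrix. The empty minor is $1$. The next lemma is standard [24].

**Lemma 3.** *Let $A$ be an integer matrix with $e$ columns, let $b$ be an integer vector, and let $\Delta$ bound the absolute values of the minors of $(A\mid b)$. Every real $z\ge0$ with $Az=b$ can be written as*

$$z=z^0+\sum_{j=1}^{l}\alpha_jr_j,\qquad l\le e,\quad \alpha_j\in\mathbb R_{\ge0},$$

*where $z^0\ge0$, $Az^0=b$, $\|z^0\|\le\Delta$, and each $r_j$ is an integer vector of norm at most $\Delta$ spanning an extreme ray of $\{r\ge0\mid Ar=0\}$.*

*Proof.* A pointed polyhedron is the sum of the convex hull of its vertices and the cone of its extreme rays. Carathéodory's theorem gives $l\le e$, and Cramer's rule gives the bounds. ∎

## 3 Array theories

Combinatory array logic [7] provides reads, writes, constant arrays and pointwise operations. We use its presentation by generalised powers [21, 22], in which a formula speaks about the sets of indices where given conditions hold.

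The index set is $I=\mathbb N$, and an **array** is a function $I\to\mathbb Z$. A **set term** is built from set variables, $\emptyset$ and $I$ by union, intersection and complement. A formula of **Boolean algebra with cardinalities** is a Boolean combination of inclusions between set terms and of linear inequalities over integer variables and cardinalities $|B|$ of set terms.

A **guard** is a Boolean combination of linear inequalities, evaluated on the entries $\bar c(n)$ of a tuple of arrays at one index. The expression $\sum(\!|\,\bar c(n)\mid\varphi\,|\!)$ is the sum of the vectors $\bar c(n)$ over the indices where the guard $\varphi$ holds. In a model, this sum must have finitely many nonzero summands, and every set whose cardinality is mentioned must be finite. Natural-number arrays and arrays of unknown finite length can be described with guards and sets.

Our guards are quantifier-free, whereas [21] states its definition with existential guards. If such a guard is required to hold at every index, its witnesses can be stored in additional arrays. Complementing existential guards, however, expresses $\exists^*\forall^*$ Presburger sentences, whose truth is NEXP-hard [11]. We therefore read the NP bound of [21] as a statement about quantifier-free guards.

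In the presence of sums, reads and writes need no variables inside guards. An index is a singleton set, and the entry of $c$ there is the sum of an array that agrees with $c$ on that set and vanishes elsewhere. Shared variables serve to compare unboundedly many entries with one unknown value, as a symbolic constant array does. We now add them to the language.

## 4 Decision Procedure

We begin with the formulas to be decided.

**Definition 4.** A *linear formula with shared variables $\bar f$* has the form

$$F(S_1,\ldots,S_k,\bar\sigma,\bar y,\bar f)\ \land\ \bigwedge_{i=1}^k S_i=\{n\in I\mid\varphi_i(\bar c(n),\bar f)\}\ \land\ \bar\sigma=\sum(\!|\,\bar c(n)\mid\varphi_0(\bar c(n),\bar f)\,|\!)\tag{2}$$

where $F$ is a formula of Boolean algebra with cardinalities, $\varphi_0,\ldots,\varphi_k$ are guards, $\bar\sigma,\bar y,\bar f$ are integer variables, and all coefficients are integers. A *multiplicative formula* has one shared variable $t$, and the inequalities in $F$ and in the guards may have coefficients in $\mathbb Z[t]$.

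We write $\sigma_c$ for the component of $\bar\sigma$ belonging to the array $c$. The number of variables $\bar y$ is unrestricted, and $F$ may equate a shared variable with a sum or a cardinality.

**Definition 5.** In a linear formula, join two arrays if they occur in the same atom of a guard. The connected components are called *groups*, and an atom belongs to the group of its arrays. A *difference atom* is an inequality whose array part is $\pm c(n)$ or $c(n)-c'(n)$; its constant and the coefficients of the shared variables are arbitrary.

A group is *critical* if one of its atoms mentions a shared variable and one of its atoms is not a difference atom. The *width* of the formula is the largest number of arrays in a critical group, or $0$ if there is none.

Bounding the width does not bound the number of arrays, groups or sets, and does not restrict the Boolean structure. Every formula without shared variables has width $0$. So does a formula that charges a fee $t$ to the accounts in $S=\{n\mid c(n)\ge t\}$ by requiring at all indices

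$$(c(n)\ge t\land c'(n)=c(n)-t)\ \lor\ (c(n)<t\land c'(n)=c(n)).$$

Summing over all indices gives the nonlinear relation $\sigma_c-\sigma_{c'}=t\,|S|$.

**Theorem 6.** *The following hold for the satisfiability of formulas of the form (2).*

1. *For every fixed $w$, it is NP-complete for linear formulas with at most one shared variable and width at most $w$.*
2. *It is NEXP-complete for linear formulas with one shared variable, and also for multiplicative formulas.*
3. *It is undecidable for linear formulas with two shared variables, even at width $0$.*

We start with the third part. The encoding of one product is from [21], where each product may use a new shared variable. Kronecker substitution lets two variables serve for all products. For other consequences of having several parameters, see [3].

*Proof of Theorem 6(3).* Let the shared variables be $t,t'$, require $t,t'\ge1$, and let $\varphi_0$ be true. For $f\in\{t,t'\}$, take a fresh array $c$ and the sets $S=\{n\mid c(n)=f\}$ and $S'=\{n\mid c(n)=0\}$. Then

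$$I\subseteq S\cup S'\ \land\ |S|=x\ \land\ \sigma_c=z$$

expresses $x\ge0\land z=fx$. Iterating, we can multiply natural numbers by any fixed power of $t$. All guards consist of difference atoms.

It is undecidable whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=x_l$ has a solution $x_1,\ldots,x_m\in\mathbb N$ [18]. Put $x_0=1$ and impose, for $0\le i,j\le m$,

$$0\le x_i<t,\qquad 0\le y_{ij}<t^2,\qquad t'=\sum_{q=0}^m x_qt^{2q},\qquad t'x_j=\sum_{q=0}^m y_{qj}t^{2q}.$$

Since $x_ix_j<t^2$, uniqueness of expansions in base $t^2$ forces $y_{ij}=x_ix_j$. Conversely, any $x_1,\ldots,x_m\in\mathbb N$ extend to a solution of these constraints once $t$ is large enough. It remains to replace each equation $x_ix_j=x_l$ by $y_{ij}=x_l$. ∎

For the rest of this section there is one shared variable $t$. We may assume $t\ge2$. Indeed, the procedure can guess whether $t\ge2$, $t\le-2$, or $t$ is one of $-1,0,1$. In the second case it replaces $t$ by $-t$. In the remaining cases it substitutes the value, after which $t$ no longer occurs. The width does not increase.

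**Elimination of Sets and Sums.** As in [19, 21], we record the contribution of each index to all sums and cardinalities in a vector $\bar v$.

**Proposition 7.** *From a linear or multiplicative formula with shared variable $t$, and a guess of truth values for its inclusions, one can compute in polynomial time quantifier-free $\mathrm{PrA}[t]$ formulas $\psi$ and $\gamma$ with the following property. Put $V_t=\{\bar v\mid\exists\bar x.\,\gamma(\bar x,\bar v,t)\}$. The input has a model with $t\ge2$ if and only if, for some guess, the formula*

$$t\ge2\ \land\ \psi(\bar u,\bar y,t)\ \land\ \bar0\in V_t\ \land\ \bar u\in V_t^*\tag{3}$$

*is satisfiable.*

The construction is given in Appendix A.

**Elimination of Disjunctions.** A *cell* is an assignment of truth values to the atoms of $\gamma$ that makes $\gamma$ true. Given a cell, rewrite each atom $g\cdot(\bar x,\bar v)\le\beta$ using a fresh slack variable $\eta\in\mathbb N$. It becomes $g\cdot(\bar x,\bar v)+\eta=\beta$ if it is true, and $g\cdot(\bar x,\bar v)-\eta=\beta+1$ if it is false. Write each variable of $\bar x,\bar v$ as a difference of two natural numbers. The cell then has a solution set

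$$Z_t=\{z\in\mathbb N^e\mid A(t)z=b(t)\},\qquad A=(G\mid-G\mid E),\tag{4}$$

where $G$ is the coefficient matrix of the atoms and $E$ is diagonal with diagonal entries $\pm1$. Let $\pi$ be the integer linear map that recovers $\bar v$ from $z$. Then $V_t$ is the union of the sets $\pi Z_t$ over all cells. For a linear input, $A$ is constant and $b(t)=b_0+tb_1$.

**Elimination of the Star Operator.** All summands in (3) must use the same value of $t$. To enforce this, we cover each cell by images of dilated standard simplices, extended by periods.

**Definition 8.** A *block* is a tuple $K=(h,L,a,P,Q)$ consisting of integers $h\ge0$ and $L\ge1$, an integer vector $a$, and integer matrices $P,Q$, which may have no columns. We call $L$ its *modulus*. For $t\in\mathbb N$ it denotes

$$K_t=\{a+P\lambda+Q\mu\mid h+L|\lambda|=t\},$$

where $\lambda,\mu$ range over vectors of natural numbers and $|\lambda|$ is the sum of the entries of $\lambda$. The *size* of $K$ is the length of its binary encoding.

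**Lemma 9.** *We have $u\in K_t^*$ if and only if $u=0$, or there are natural numbers $m\ge1$ and $g$, and vectors $\lambda,\mu$ of natural numbers, such that*

$$t=h+Lg\ \land\ u=ma+P\lambda+Q\mu\ \land\ L|\lambda|=(t-h)\,m.\tag{5}$$

*Proof.* Adding the representations of $m\ge1$ elements of $K_t$ gives (5). Conversely, (5) implies $|\lambda|=mg$. Hence $\lambda$ is a sum of $mg$ unit vectors, and can be split as $\lambda^1+\dots+\lambda^m$ with $|\lambda^i|=g$. The vectors $a+P\lambda^1+Q\mu$ and $a+P\lambda^i$ for $2\le i\le m$ lie in $K_t$ and add up to $u$. ∎

The only product of unknowns in (5) is $tm$, so (5) is a formula of $\mathrm{PrA}[t]$.

Call a block *valid* for the integer system $Az=b_0+tb_1$ if $a,P,Q$ are nonnegative and

$$Aa=b_0+hb_1,\qquad Ap=Lb_1\ \text{ for each column }p\text{ of }P,\qquad AQ=0.$$

Validity can be checked in polynomial time. It implies that $K_t$ consists of solutions of the system, for every $t\in\mathbb N$.

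**Lemma 10** (Covering by blocks). *Let $t\in\mathbb N$ and $z\in\mathbb N^e$ satisfy $Az=b_0+tb_1$.*

1. *There is a valid block $K$ with $z\in K_t$ whose size is polynomial in the size of $(A,b_0,b_1)$.*
2. *If $L$ is a common denominator of all vertices of $\{r\ge0\mid Ar=b_1\}$, then there is a valid block $K$ of modulus $L$ with $z\in K_t$ whose size is polynomial in the size of $(A,b_0,b_1,L)$.*

*Neither bound depends on $t$ or $z$.*

**Proposition 11** (Star elimination). *Given any quantifier-free $\mathrm{PrA}[t]$ formula $\gamma$, one can compute in exponential time an existential $\mathrm{PrA}[t]$ formula that defines $\{\bar v\mid\exists\bar x.\,\gamma(\bar x,\bar v,t)\}^*$ for every $t\ge2$.*

Both statements are proved in Appendix B. Proposition 11 turns (3) into an existential $\mathrm{PrA}[t]$ formula of exponential size. Theorem 1 then gives the upper bounds in Theorem 6(2).

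**Elimination of All but Polynomially Many Blocks.** For an NP bound we must guess only a few blocks. Applying Theorem 2 directly to the summands gives a bound that grows with $t$, and in general this dependence is necessary. For a prime $p$, the set $\{\lambda\mid p\lambda=t\}$ is given by a block of modulus $p$. If $t$ is the product of the primes below $2^s$, then every representation of $\sum_p t/p$ by these blocks uses all of them, as reduction modulo each $p$ shows. The dependence disappears when the blocks have the same modulus.

**Lemma 12** (Polynomially many blocks). *There is a polynomial $q$ with the following property. Let $\mathcal K$ be a set of blocks of the same dimension and modulus, each of size at most $s$. For every $t\in\mathbb N$ and $u\in(\bigcup_{K\in\mathcal K}K_t)^*$, there is $\mathcal K'\subseteq\mathcal K$ with $|\mathcal K'|\le q(s)$ and $u\in(\bigcup_{K\in\mathcal K'}K_t)^*$.*

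At fixed width, one modulus with polynomially many bits serves for all cells. Appendix C proves this fact and Lemma 12, and deduces Theorem 6(1).

## 5 Lower Bound and Rational Elements

We now use many different moduli to compare exponentially large multisets with a single equation. Sums of reciprocals are used to compare multisets in Haböck's lookup arguments [12], there over a finite field and with a random shift. Prime denominators appear in the hardness proofs of Wojtczak [25].

**Lemma 13.** *Two multisets of $N$ primes, all larger than $N$, are equal if their sums of reciprocals are equal.*

*Proof.* Let $\delta_p$ be the difference of the two multiplicities of $p$, and let $R$ be the product of the distinct primes that occur. Reducing $\sum_p\delta_pR/p=0$ modulo $p$ gives $p\mid\delta_p$. Since $|\delta_p|\le N<p$, we get $\delta_p=0$. ∎

**Proposition 14.** *Satisfiability of linear formulas with one shared variable $t$ is NEXP-hard, even if the guards mention $t$ only in one equation $c(n)=t$.*

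*Proof.* We reduce from torus tiling, which is NEXP-hard [5, Section 6.1]. An instance consists of tiles $T=\{0,\ldots,|T|-1\}$, relations $R_1,R_2\subseteq T^2$, a number $M\ge1$ in binary, and a word $\omega_0\cdots\omega_{l-1}$ over $T$ with $l\le M$. It asks for a map $\theta:(\mathbb Z/M\mathbb Z)^2\to T$ such that $\theta(i,0)=\omega_i$ for $i<l$ and, for all $i,j$,

$$(\theta(i,j),\theta(i+1,j))\in R_1,\qquad(\theta(i,j),\theta(i,j+1))\in R_2.$$

By Ingham's theorem [15], there is an absolute constant $x_0\in\mathbb N$ such that a prime lies between $x^3$ and $(x+1)^3$ for every integer $x\ge x_0$. For $0\le i,j<M$ and $\tau\in T$, say that a prime $p$ *names* $(i,j,\tau)$ if

$$\lfloor p^{1/3}\rfloor=x_0+M+(iM+j)|T|+\tau.$$

Every triple has a name, and a prime names at most one triple. All names exceed $M^2$ and have polynomially many bits.

Call $(p_0,p_1,p_2)$ *legal* if the following conditions hold.

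- Its members name triples $(i,j,\tau_0)$, $(i+1,j,\tau_1)$ and $(i,j+1,\tau_2)$ respectively, with positions taken modulo $M$.
- We have $(\tau_0,\tau_1)\in R_1$ and $(\tau_0,\tau_2)\in R_2$.
- If $j=0$ and $i<l$, then $\tau_0=\omega_i$.

Primality is decidable in polynomial time [1], so a Boolean circuit testing legality can be constructed in polynomial time. Let $\varphi$ be the guard stating the following about the entries at one index, for $q=0,1,2$.

- Entries $b_{q,r}\in\{0,1\}$ are the binary digits of a number $p_q$. Further entries in $\{0,1\}$ are the gate values of an accepting evaluation of the circuit on $(p_0,p_1,p_2)$.
- For each $r$, either $b_{q,r}=1\land d_{q,r}=a_q$ or $b_{q,r}=0\land d_{q,r}=0$.
- We have $\sum_r2^rd_{q,r}=c$ and $c=t$.

This guard is linear and has polynomial size. It says that $(p_0,p_1,p_2)$ is legal and that $p_qa_q=t$. Take $\varphi_0=\varphi_1=\varphi$, and let $F$ be

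$$t\ge1\ \land\ |S_1|=M^2\ \land\ \sigma_{a_0}=\sigma_{a_1}=\sigma_{a_2}.$$

We show that a tiling exists if and only if the resulting formula is satisfiable.

$\Rightarrow$) Given $\theta$, choose a name $p(i,j)$ of each $(i,j,\theta(i,j))$, and let $t$ be the product of these names. Use one index for each position $(i,j)$, holding the legal triple $(p(i,j),p(i+1,j),p(i,j+1))$. Set all arrays to zero at the other indices, where $\varphi$ then fails. Each of the three sums equals $\sum_{i,j}t/p(i,j)$.

$\Leftarrow$) In a model, consider for each $q$ the multiset of the numbers $p_q$ at the indices of $S_1$. Dividing the sums by $t$ and applying Lemma 13 shows that the three multisets coincide.

Let $\nu(i,j)$ count the indices of $S_1$ whose $p_0$ names a triple at position $(i,j)$. The number of indices whose $p_1$ names a triple at position $(i+1,j)$ equals $\nu(i,j)$ by legality, and equals $\nu(i+1,j)$ because the multisets coincide. Likewise $\nu(i,j)=\nu(i,j+1)$. So $\nu$ is constant, and $|S_1|=M^2$ gives $\nu=1$.

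Let $\theta(i,j)$ be the tile named by $p_0$ at the unique index for $(i,j)$. The prime $p_1$ at that index also occurs as some $p_0$, necessarily at the index for $(i+1,j)$. Hence $\tau_1=\theta(i+1,j)$, and similarly $\tau_2=\theta(i,j+1)$. By legality, $\theta$ is a tiling. ∎

Every linear formula with one shared variable is a multiplicative formula, so Theorem 6(2) follows. The same results settle the case of rational elements.

**Corollary 15.** *Consider linear formulas (2) without shared variables in which each array and each variable of $\bar y$ has sort $\mathbb Z$ or $\mathbb Q$, each sum has the sort of its array, and inequalities may mix the sorts. Their satisfiability is NEXP-complete. Hardness holds when all arrays are rational.*

*Proof.* For hardness, replace $t$ by $1$ in Proposition 14 and let all arrays be rational. Then $a_q=1/p_q$, and the argument is unchanged.

For membership, take a model. Classify the indices that contribute no nonzero summand by the truth values of $\varphi_0,\ldots,\varphi_k$. Within each class, replace all entries by those at one representative index. This preserves the sets and the sums. The resulting model contains only finitely many rational numbers, so they have a common denominator.

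Now introduce a shared variable $t\ge1$. Substitute $x'/t$ for each rational variable or array entry $x$, with $x'$ of integer sort, and multiply every inequality and every rational sum equation by $t$. The result is a multiplicative formula of polynomial size. It is equisatisfiable with the input by the previous paragraph, so Theorem 6(2) applies. ∎

## 6 Conclusion

Integer arrays with sums and cardinalities admit one shared variable, and no more, without losing decidability. At fixed width the problem stays in NP. At unrestricted width it is NEXP-complete, because guards can divide the shared variable by exponentially many different primes. Rational elements permit the same divisions without any sharing. We have not treated ordering constraints on indices, and we leave open whether satisfiability is decidable for rational arrays with one shared rational variable.

## Appendix

### A Elimination of sets and sums

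*Proof of Proposition 7.* Let $\bar x$ stand for the entries at one index. For a set term $B$, obtain $\chi_B(\bar x,t)$ by replacing each $S_i$ with $\varphi_i(\bar x,t)$, the sets $I,\emptyset$ with true and false, and the set operations with Boolean connectives. Let $\gamma$ be the conjunction of the following formulas.

- For each array $c_j$: $(\varphi_0\land v_j=x_j)\lor(\lnot\varphi_0\land v_j=0)$.
- For each term $|B|$ of $F$: $(\chi_B\land v_B=1)\lor(\lnot\chi_B\land v_B=0)$.
- For each inclusion $B\subseteq B'$ guessed true: $\lnot\chi_B\lor\chi_{B'}$.
- For each inclusion $B\subseteq B'$ guessed false: $v_{B,B'}=0\lor(v_{B,B'}=1\land\chi_B\land\lnot\chi_{B'})$.

Obtain $\psi$ from $F$ by replacing the inclusions with their guessed values, $\sigma_{c_j}$ with $u_j$, and $|B|$ with $u_B$. Add the conjunct $u_{B,B'}\ge1$ for each inclusion guessed false.

$\Rightarrow$) Given a model, guess the actual truth values. For each false inclusion, set $v_{B,B'}(n)=1$ at one index of $B\setminus B'$ and $v_{B,B'}(n)=0$ elsewhere. The other coordinates of $\bar v(n)$ are determined by $\bar c(n)$. All vectors $\bar v(n)$ lie in $V_t$, and all but finitely many are zero. Hence $\bar0\in V_t$, and $\bar u=\sum_n\bar v(n)$ satisfies (3).

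$\Leftarrow$) Write $\bar u$ as a sum of $N$ elements of $V_t$. Store witnesses $\bar x$ for these elements at the first $N$ indices, and a witness for $\bar0\in V_t$ at all other indices. Interpret each $S_i$ by its guard. The sums and the mentioned cardinalities are then defined and equal the corresponding coordinates of $\bar u$. An inclusion guessed true holds at every index. An inclusion guessed false fails at some index, because $u_{B,B'}\ge1$. Thus $F$ holds. ∎

### B Elimination of the star operator

*Proof of Lemma 10.* We adapt the rounding argument of [9]. Apply Lemma 3 to the vector $(z,t)$, the matrix $(A\mid-b_1)$ and the right-hand side $b_0$. This gives

$$(z,t)=z^0+\sum_{j=1}^{l}\alpha_j(r_j,\tau_j),\qquad l\le e+1,\qquad Ar_j=\tau_jb_1,$$

where $z^0$ and the nonnegative integer vectors $(r_j,\tau_j)$ have norm at most exponential in the size of the system.

For part 1, let $L$ be the product of the nonzero $\tau_j$. It has polynomially many bits. For part 2, note that $\{r\ge0\mid Ar=b_1\}$ is the section at $\tau=1$ of the cone $\{(r,\tau)\ge0\mid Ar=\tau b_1\}$. Since $(r_j,\tau_j)$ spans an extreme ray, $r_j/\tau_j$ is a vertex of this section whenever $\tau_j>0$.

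In both cases, $(L/\tau_j)r_j$ is integral whenever $\tau_j>0$. After rescaling these vectors and their coefficients $\alpha_j$, we may assume that every $\tau_j$ is $0$ or $L$. Put

$$(a,h)=(z,t)-\sum_j\lfloor\alpha_j\rfloor(r_j,\tau_j)=z^0+\sum_j(\alpha_j-\lfloor\alpha_j\rfloor)(r_j,\tau_j).$$

The first expression shows that $(a,h)$ is integral. The second shows that it is nonnegative, has polynomially many bits, and satisfies $Aa=b_0+hb_1$.

Let the columns of $P$ be the $r_j$ with $\tau_j=L$, and let those of $Q$ be the $r_j$ with $\tau_j=0$. The block $K=(h,L,a,P,Q)$ is valid and has the required size. The coefficients $\lfloor\alpha_j\rfloor$ witness $z\in K_t$. ∎

*Proof of Proposition 11.* There are at most exponentially many cells. By (1), it suffices to construct in exponential time a formula for $Z_t^*$, where $Z_t$ is one set of the form (4).

*Constant matrices.* Suppose that $A$ is constant and $b(t)=b_0+tb_1$. Enumerate all valid blocks within the size bound of Lemma 10(1). There are at most exponentially many, and for every $t\in\mathbb N$ the union of their sets $K_t$ is $Z_t$. Hence $Z_t^*=\sum_K K_t^*$, which Lemma 9 expresses by an existential formula.

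*Bounding the summands.* In the general case, for all $t\ge2$ the entries of $(A(t)\mid b(t))$ are bounded in absolute value by a power of $t$ whose exponent is polynomial in the input size. The same then holds for the minors. Let $\Delta(t)$ be their largest absolute value. We can choose $D$, polynomial in the input size, such that $(e+1)\Delta(t)<t^D$ for all $t\ge2$. Put

$$Y_t=\{z\in Z_t\mid\|z\|<t^D\},\qquad C_t=\{r\in\mathbb N^e\mid A(t)r=0\}.$$

Rounding down the coefficients in Lemma 3 gives $Z_t=Y_t+C_t$. In a nonempty sum of elements of $Z_t$, all the parts from $C_t$ can be moved to the first summand. Therefore

$$Z_t^*=\{0\}\cup(Z_t+Y_t^*),\tag{6}$$

and it remains to define $Y_t^*$.

*Passing to digits.* We use the base-$t$ method of [6, 4]. Write $z=\sum_{j<D}t^j\zeta_j$ with $\zeta_j\in\{0,\ldots,t-1\}^e$, and let $\zeta$ list all the digits. Each row of $A(t)z-b(t)$ becomes an expression $\sum_{j=0}^{J}t^j\ell_j(\zeta)$. Here $J$ is polynomially bounded, and the $\ell_j$ are integer affine forms of polynomial size that do not involve $t$.

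This expression vanishes if and only if there are integer carries $\kappa_0,\ldots,\kappa_{J+1}$ with

$$\kappa_0=\kappa_{J+1}=0,\qquad \ell_j(\zeta)+\kappa_j=t\,\kappa_{j+1}\quad(0\le j\le J).\tag{7}$$

If such carries exist, the expression telescopes to zero. Conversely, if it vanishes, take $\kappa_j=-\sum_{i\ge j}t^{i-j}\ell_i(\zeta)$.

Let $H$ bound, for each form $\ell_j$ of each row, the sum of the absolute values of its coefficients, including the constant term. Since $t\ge2$, we have $|\ell_j(\zeta)|\le H(t-1)$. Induction on $j$ in (7) gives $|\kappa_j|\le H$. The carries of all rows thus range over a set of at most exponential size that does not depend on $t$.

Fix a choice $\kappa$ from this set. The equations (7) for all rows, together with $\zeta+\zeta'=(t-1,\ldots,t-1)$ for slack variables $\zeta'$, form a system of polynomial size. Its matrix is constant and its right-hand side is affine in $t$. Let $Z^\kappa_t$ be its set of solutions in natural numbers, and let $\rho_t(\zeta,\zeta')=\sum_jt^j\zeta_j$. Then $Y_t=\bigcup_\kappa\rho_tZ_t^\kappa$, so by (1)

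$$Y_t^*=\sum_\kappa\rho_t\big((Z_t^\kappa)^*\big).$$

Each $(Z_t^\kappa)^*$ is covered by the case of constant matrices, and $\rho_t$ has coefficients in $\mathbb Z[t]$. Substituting into (6) gives an existential $\mathrm{PrA}[t]$ formula. It consists of at most exponentially many parts, each computed in exponential time. ∎

### C NP membership at fixed width

We first move all but a few summands close to vertices of their simplices. Structure theorems for the integer cone of a polytope [10, 16] redistribute summands in a similar spirit. Here the exchange takes place between different blocks, and the bound is independent of $t$.

*Proof of Lemma 12.* Let $d\ge1$ be the dimension. Both $d$ and the number of columns of a block are at most $s$, and all numbers in a block have absolute value at most $2^s$. Put $\Theta=(d\,2^{s+1})^d$. By Cramer's rule, any $d+1$ vectors of $\mathbb Z^d$ of norm at most $2^{s+1}$ satisfy a nontrivial integer linear relation with coefficients of absolute value at most $\Theta$.

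Write $u$ as a finite sum of vectors $v=a+P\lambda+Q\mu$, each represented in some block of $\mathcal K$. Call an entry of $\lambda$ or $\mu$ *large* if it is at least $\Theta$. Choose the sum and the representations so that the total number of large entries is minimal.

Call a summand *loose* if it has a large entry $\mu_i$, or two large entries $\lambda_i,\lambda_{i'}$ with $i\ne i'$. For each loose summand, fix one such entry or pair, and define a *shift* by an integer $\xi$ with $|\xi|\le\Theta$ as follows.

- For an entry $\mu_i$, add $\xi$ to it. The *direction* is the column $q_i$ of $Q$.
- For a pair $\lambda_i,\lambda_{i'}$, add $\xi$ to the first and subtract $\xi$ from the second. The *direction* is the difference $p_i-p_{i'}$ of the corresponding columns of $P$.

A shift preserves nonnegativity and $|\lambda|$. The summand therefore stays in its block, and it changes by $\xi$ times its direction.

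We claim that at most $d$ summands are loose. Otherwise, take $d+1$ of them and a relation $(\xi_1,\ldots,\xi_{d+1})$ among their directions as above, with signs chosen so that some $\xi_j<0$. Shifting the $j$th summand by $\xi_j$, for all $j$ at once, preserves $u$. Repeat this as long as all the entries involved are large. One of them strictly decreases each time, so eventually some involved entry is no longer large. Only entries that were initially large have changed. This contradicts minimality and proves the claim.

Now let $v$ be a summand that is not loose. If $P$ has a column, choose $i$ with $\lambda_i$ maximal. All other entries of $\lambda$, and all entries of $\mu$, are below $\Theta$. From $h+L|\lambda|=t$ we obtain

$$Lv=t\,p+a',\qquad p=p_i,\qquad a'=La-hp_i+L\sum_{i'\ne i}\lambda_{i'}(p_{i'}-p_i)+LQ\mu.$$

If $P$ has no column, then $Lv=tp+a'$ holds with $p=0$ and $a'=L(a+Q\mu)$. In both cases, the bit length of $(p,a')\in\mathbb Z^{2d}$ is bounded by a polynomial in $s$, independently of $t$.

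By Theorem 2, the sum of the pairs $(p,a')$ over all summands that are not loose is a nonnegative integer combination of polynomially many of these pairs. Apply the linear map $(p,a')\mapsto(tp+a')/L$, which is the same for all blocks. It follows that the sum of these summands is a nonnegative integer combination of polynomially many of them. Let $\mathcal K'$ consist of their blocks and the blocks of the at most $d$ loose summands. ∎

**Lemma 16** (Common modulus). *Fix $w$. For a linear input with one shared variable and width at most $w$, there is an integer $L\ge1$ with polynomially many bits that is a common denominator of the vertices of $\{r\ge0\mid Ar=b_1\}$ for all cells simultaneously.*

*Proof.* The matrix $G$ in (4) and the vector $b_1$ do not depend on the cell. Apart from atoms of the guards, $\gamma$ contains only the equations $v_j=x_j$ and equations comparing one coordinate of $\bar v$ with $0$ or $1$.

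Partition the variables and atoms of $\gamma$ as follows. Each group of arrays gives one part, with the variables $x_j,v_j$ of its arrays. Every other coordinate of $\bar v$ gives a part of its own. An atom belongs to the part of its variables, and the atoms with no variable other than $t$ form one further part.

After permuting rows and columns, $A$ is the direct sum of the matrices $A_\Gamma=(G_\Gamma\mid-G_\Gamma\mid E_\Gamma)$ of the parts $\Gamma$. The polyhedron is the corresponding product, and its vertices are tuples of vertices of the factors.

By Cramer's rule, each vertex of the factor for $\Gamma$ becomes integral when multiplied by some nonzero minor of $A_\Gamma$. Expanding along the columns of $E_\Gamma$ shows that this is, up to sign, a minor of $G_\Gamma$. There are three cases.

- No atom of $\Gamma$ mentions $t$. Then the factor is a pointed cone, and its only vertex is $0$.
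- Every row of $G_\Gamma$ has at most one entry $1$, at most one entry $-1$, and no other nonzero entry. Then $G_\Gamma$ is totally unimodular [24, Chapter 19], and the vertices are integral.
- Otherwise $\Gamma$ comes from a critical group. Then $G_\Gamma$ has at most $2w$ columns. If it has $m$ rows, it has at most $2^{2w}(m+1)^{2w}$ minors, each with polynomially many bits.

Let $L$ be the product of the absolute values of the nonzero minors of all matrices $G_\Gamma$ in the third case. ∎

*Proof of Theorem 6(1).* Hardness holds because $F$ can encode propositional formulas. For membership we use the verifier of Figure 1.

> On input a formula and a certificate:
>
> 1. Read from the certificate the case for $t$ and the truth values of the inclusions. Construct $\psi$ and $\gamma$.
> 2. Read a list of $N$ cells and blocks $K^1,\ldots,K^N$. Check that each cell makes $\gamma$ true, and that $K^j$ is valid for the system of the $j$th cell.
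> 3. Using Lemma 9, construct the existential $\mathrm{PrA}[t]$ formula
> $$t\ge2\ \land\ \psi(\bar u,\bar y,t)\ \land\ \gamma(\bar x,\bar0,t)\ \land\ \bar u=\sum_{j=1}^N\pi z^j\ \land\ \bigwedge_{j=1}^N z^j\in(K^j_t)^*.$$
> 4. Run the verifier of Theorem 1 on this formula with the rest of the certificate, and return its answer.
>
> **Figure 1.** Verifier for one shared variable and fixed width.

Suppose that the verifier accepts. Validity gives $\pi K^j_t\subseteq V_t$ for every $j$, so a solution of the formula in step 3 satisfies (3). By Proposition 7, the input is satisfiable.

Conversely, suppose that the input is satisfiable. Choose the guesses in step 1 so that (3) has a solution, and take $L$ from Lemma 16. By Lemma 10(2), each summand of $\bar u$ lies in $\pi K_t$ for a block $K=(h,L,a,P,Q)$ of polynomial size that is valid for some cell. The set $\pi K_t$ is denoted by the block $(h,L,\pi a,\pi P,\pi Q)$, which also has polynomial size and modulus $L$.

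By Lemma 12, polynomially many of these blocks suffice to generate $\bar u$. List the corresponding cells and blocks $K$ in step 2. By (1), the formula in step 3 is satisfiable. It has polynomial size, so Theorem 1 supplies a certificate of polynomial size for step 4. ∎
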